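# The terminal orbits of Muon: Periodicity, width and arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Without a regularizer, Muon takes steps of fixed length and does not converge at a constant learning rate $\alpha$. In this paper we determine what it does instead on the isotropic quadratic loss, where it has been reported to always end in a periodic orbit around the minimizer. For every momentum $\beta\in(0,1)$, periodicity fails for uncountably many initial singular values, and these form a set of Hausdorff dimension zero. As $\beta\to1$, the largest possible orbit radius is asymptotic to $\alpha\sqrt{3/(2(1-\beta))}$, and the largest possible error of the averaged iterate is asymptotic to $\alpha\sqrt{(1-\beta)/18}$.

Our main result is that the radius depends on the arithmetic of the initialization. Let $\alpha R_\beta(\theta)$ be the largest terminal radius of an orbit started on $\alpha(\theta+\mathbb Z)$. If $4\theta=p/q$ in lowest terms, then $(1-\beta)R_\beta(\theta)^2$ tends to $3/(2q)$ for even $p$ and to $\sqrt3/(4q)$ for odd $p$. For irrational $\theta$ it tends to zero, and for almost every $\theta$ one has $R_\beta(\theta)\le(1-\beta)^{-1/3+o(1)}$.

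## 1 Introduction

Muon [1] trains a weight matrix by averaging its gradients and stepping along an approximate matrix sign of the average. Standard analyses of this step bound the gradient averaged over a run. At a constant learning rate they leave a residual of order $\alpha/(1-\beta)$ [2, 3], and they do not describe the motion behind it.

Regularizing the sign removes the residual. De Oliveira, Jatkar, Vicinansa and Sontag [4] prove that a soft-sign version converges for suitable hyperparameters, and Li and Tan [5] prove this for the stabilized Newton–Schulz iteration. For comparison, [4] simulates the unregularized method, called *Ideal Muon*, on $f(x)=x^2$. The caption of its Figure 1 reports that this method always ends in a periodic orbit around the minimizer. That observation raises three questions. Is the motion always periodic? How wide is the orbit? Is the minimizer at its center?

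The closest work is by Gonon, Muşat and Boumal [6]. They show that on $\frac12\|x\|^2$ the singular values are confined to lattices of spacing $\alpha$, and that without momentum they end in a two-cycle. Li and Tan [5] exhibit a two-cycle for every momentum. To our knowledge, the three questions have not been answered for positive momentum.

Several of our tools come from other fields. Leaky sigma–delta modulators and contracted rotations are known to have aperiodic orbits at exceptional parameters [7, 8]. Generic periodicity, and zero dimension of the exceptions, are known for related families of piecewise affine contractions [9, 10]. Arnold and Zharnitsky [11] connect energy growth in an undamped switching system with the discrepancy of circle rotations.

In this paper we answer all three questions. The answer on periodicity adapts the ideas of [7–10]. The answers on width and center come from a return map between successive turning points of the iterate. This map shows that momentum makes the worst orbit wider but better centered, and that the widest orbits are resonances between the initial point and the learning rate. We compute the limiting width of every resonance. The proofs are collected in the appendix.

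## 2 Problem Setup and First Observations

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms on $\mathbb R^{m\times n}$, with $m\le n$. Throughout, $\beta\in(0,1)$, $\gamma:=1-\beta$ and $\lambda:=-\ln\beta$. Ideal Muon is the iteration
$$H_k=\beta H_{k-1}+(1-\beta)\nabla f(x_{k-1}),\qquad x_k=x_{k-1}-\alpha\,\mathrm{sign}(H_k),\tag{1}$$
where $\mathrm{sign}(U\Sigma V^\top)=UV^\top$ for a thin singular value decomposition. Except in Proposition 3, the loss is $f(x)=\frac L2\|x\|^2$. The two *standard initializations* are $H_0=0$, used in implementations, and $H_0=\nabla f(x_0)$, used in the analysis of [4].

### 2.1 An equivalent scalar formulation

Consider the recursion
$$B_k=\beta B_{k-1}+y_{k-1},\qquad y_k=y_{k-1}-\mathrm{sgn}(B_k),\tag{2}$$
with $\mathrm{sgn}(0):=1$. This convention also fixes the choice of singular vectors in (1) when $H_k$ is rank deficient. As in [6], the matrix iteration splits into scalar ones.

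**Proposition 1.** *Let $x_0=U\,\mathrm{diag}(\sigma_i)V^\top$. Under either standard initialization, $x_k=\alpha U\,\mathrm{diag}(y_k^{(i)})V^\top$. Each $y^{(i)}$ solves (2) from $y_0=\sigma_i/\alpha$, with $B_0=0$ or $B_0=y_0/\gamma$ respectively.*

A trajectory of (2) starts *from rest* if $B_0=0$. Its *offset* is $\theta:=y_0\bmod1$, and it never leaves $\theta+\mathbb Z$. We study its terminal radius and its running average,
$$R:=\limsup_{k\to\infty}|y_k|,\qquad \bar y_T:=\frac1T\sum_{k<T}y_k .$$

### 2.2 Why not just a two-cycle?

Without momentum, the iterate ends by alternating between the two lattice points nearest the origin. With momentum, much longer cycles can persist.

**Proposition 2.** *For an integer $\ell\ge1$, let*
$$\mu_\ell:=\frac{1-\beta^\ell}{(1-\beta)(1+\beta^\ell)}-\frac\ell2 .$$
*If $|y_0-\ell/2|<\mu_\ell$, the trajectory from rest takes $\ell$ steps down and then $\ell$ steps up, forever. Its average tends to $y_0-\ell/2$.*

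These cycles are discrete versions of the oscillations found in relay feedback [12]. On each of them, Muon returns exactly to its starting point every $2\ell$ steps. We next ask whether every trajectory ends in some cycle.

## 3 Muon and the contracted rotation

Call a trajectory *eventually periodic* if $(y_k)$ is periodic from some index on. Because $y_k$ lies on a lattice, this is equivalent to approaching a periodic sequence.

**Theorem 1.** *Fix $\beta\in(0,1)$.*

*(i) Outside a set of offsets of Hausdorff dimension zero, every trajectory of (2) is eventually periodic, whatever its initial buffer $B_0$.*

*(ii) Let $\nu>\frac12$ be irrational and sufficiently close to $\frac12$. If $\beta\le\frac12$, any irrational $\nu\in(\frac12,1)$ is allowed. Start from*
$$y_0=\frac{\beta}{1+\beta}\Big[2(1-\beta^2)^2\sum_{i\ge2}\beta^{2i-4}\lfloor i\nu\rfloor-1\Big]\tag{3}$$
*with either standard initialization. Then $y_{2j}=y_0$ and $y_{2j+1}=y_0\pm1$ for all $j$, and the minus sign occurs with frequency $\nu$. The trajectory is therefore not eventually periodic.*

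The matrix case follows from Proposition 1.

**Corollary 1.** *For all $m,n,\alpha,\beta$ and either standard initialization, the iterates of (1) are eventually periodic for Lebesgue-almost every $x_0$. They fail to be so for uncountably many $x_0$.*

The report in [4] is thus correct with probability one, but has exceptions at every positive momentum. The estimates below apply to periodic and aperiodic trajectories alike.

## 4 The width and the center of the orbit

We first determine the worst case over initial points.

**Theorem 2.** *As $\beta\to1$,*
$$\sup R=\sqrt{\frac{3}{2(1-\beta)}}+O(1),\qquad \sup\ \limsup_{T\to\infty}|\bar y_T|=\sqrt{\frac{1-\beta}{18}}+O(1-\beta).$$
*The suprema may be taken over all trajectories of (2), or only over those that start from rest.*

Momentum therefore has opposite effects on the last iterate and on the average. Without momentum, the average can miss the minimizer by half a step. With momentum close to one it misses by a vanishing fraction of a step, although the orbit may be many steps wide.

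The order $(1-\beta)^{-1/2}$ is also the worst possible for the mean gradient on general smooth losses. This follows from the energy argument of Chen et al. [13], combined with local averaging.

**Proposition 3.** *Let $f$ be any loss that is bounded below and satisfies $\|\nabla f(x)-\nabla f(x')\|_*\le L_*\|x-x'\|_{\rm op}$. Then (1) satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\|\nabla f(x_k)\|_*\le L_*\alpha\Big(1+\frac1{\sqrt{1-\beta}}\Big).$$
*As $\beta\to1$, the quadratic loss attains a fraction $\sqrt{3/8}-o(1)$ of this bound.*

### 4.1 Why the initialization matters

A swing of amplitude $s$ loses about $\frac23\gamma s^2$ of its amplitude to damping. At the turn, it gains an amount between $-1$ and $1$, depending on where the buffer changes sign between two iterations. To leading order, this timing advances by $4\theta$ modulo one in each full oscillation. The gains cancel if the timings equidistribute, and they can accumulate if $4\theta$ is rational.

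To quantify this, define the discrepancy
$$D_N(\omega):=\sup_{1\le l\le N}\ \sup_I\ \big|\#\{0\le i<l:\ i\omega\in I\}-l\,|I|\big|,$$
where $I$ ranges over the arcs of $\mathbb R/\mathbb Z$.

**Theorem 3.** *There is an absolute constant $C$ such that every trajectory of (2) with offset $\theta$ satisfies*
$$(1-\beta)R^3\le C\,D_{\lceil R\rceil}(4\theta).$$

We use two classical facts [14, Chapter 2]: $D_N(\omega)=o(N)$ for every irrational $\omega$, and $D_N(\omega)=O(\log^3N)$ for almost every $\omega$. The second gives $R=O(\gamma^{-1/3}\log(1/\gamma))$ for almost every offset.

On the scale $\gamma^{-1/2}$, the width can be computed exactly for every offset. Let $R_\beta(\theta)$ be the supremum of $R$ over trajectories that start from rest in $\theta+\mathbb Z$.

**Theorem 4.** *For every $\theta$,*
$$\lim_{\beta\to1}(1-\beta)R_\beta(\theta)^2=\begin{cases}\dfrac{3}{2q}&\text{if }4\theta=p/q\text{ in lowest terms and }p\text{ is even},\\[2mm]\dfrac{\sqrt3}{4q}&\text{if }4\theta=p/q\text{ in lowest terms and }p\text{ is odd},\\[2mm]0&\text{if }\theta\text{ is irrational}.\end{cases}$$
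*The limit is unchanged if arbitrary initial buffers are allowed.*

Like Thomae's function, this limit is continuous at the irrationals and discontinuous at the rationals.

The two rational cases have different mechanisms. Over $q$ oscillations, the amplitude typically changes by an integer of the same parity as $p$. For even $p$ the change can be zero, and an orbit can lock at any scaled amplitude below the limit. For odd $p$ the amplitude keeps rising and falling. It then performs a slower damped oscillation of its own, whose equilibrium gives the constant $\sqrt3/4$.

We now restate the bounds in terms of the matrix loss, with $\bar x_T:=\frac1T\sum_{k<T}x_k$.

**Corollary 2.** *Let $H_0=0$. As $\beta\to1$,*
$$\sup_{x_0}\limsup_k f(x_k)\sim\frac{3Lm\alpha^2}{4(1-\beta)},\qquad \sup_{x_0}\limsup_T f(\bar x_T)\sim\frac{Lm\alpha^2(1-\beta)}{36}.$$
*For almost every fixed $x_0$, $\limsup_kf(x_k)=O\big(\gamma^{-2/3}\log^2(1/\gamma)\big)$.*

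## 5 Examples

The numbers below are evaluations of the formulas above.

Take $f(x)=x^2$, $\alpha=0.1$ and $\beta=0.5$, the parameters of Figure 1 in [4]. With $\nu=(\sqrt5-1)/2$, formula (3) gives $x_0\approx0.02062562$. From the exact value, Muon visits only the three points $x_0$ and $x_0\pm0.1$, in an order that never becomes periodic.

At the common choice $\beta=0.95$, we have $\mu_{10}\approx0.0198$. A singular value started from rest at $5\alpha$ therefore swings between $\pm5\alpha$ forever, while the leading term in Theorem 2 is $5.48\alpha$. Also $\mu_6\approx0.0535$, close to the asymptotic worst bias $\sqrt{0.05/18}\approx0.0527$.

Theorem 4 gives the following limits.

| $\theta$ | $0$ | $1/10$ | $1/8$ | $1/4$ | $1/3$ | $\sqrt2-1$ | $1/2$ |
|---|---|---|---|---|---|---|---|
| $\lim(1-\beta)R_\beta(\theta)^2$ | $3/2$ | $3/10$ | $\sqrt3/8$ | $\sqrt3/4$ | $1/2$ | $0$ | $3/2$ |

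## 6 Conclusion

On the isotropic quadratic, unregularized Muon is almost always eventually periodic, with exceptions at every positive momentum. As $\beta\to1$, its worst orbit widens like $(1-\beta)^{-1/2}$ and its worst bias shrinks like $(1-\beta)^{1/2}$. Among fixed offsets, exactly the rational ones support orbits of the largest order, with the widths given in Theorem 4.

The exponent $1/3$ for typical offsets is only an upper bound, and we have not proved it sharp. Apart from Proposition 3, the results rely on the decoupling of singular values, which fails for general anisotropic losses.

## A Proofs of the results

### A.1 Proof of Proposition 1

**Statement.** Iteration (1) splits into copies of (2).

*Proof.* Substitute $x_k=\alpha U\,\mathrm{diag}(y_k^{(i)})V^\top$ and $H_k=\gamma L\alpha\,U\,\mathrm{diag}(B_k^{(i)})V^\top$. Then $\mathrm{sign}(H_k)=U\,\mathrm{diag}(\mathrm{sgn}\,B_k^{(i)})V^\top$, and (1) becomes (2) in each diagonal entry. ∎

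### A.2 Proof of Proposition 2

**Statement.** If $|y_0-\ell/2|<\mu_\ell$, the trajectory from rest is a triangular wave of period $2\ell$.

*Proof.* Let $y^0_k=\ell/2-k$ for $0\le k\le\ell$, extended by $y^0_{k+\ell}=-y^0_k$. Put $\epsilon=\mu_\ell/\gamma>0$, and define $B^0_k=\beta B^0_{k-1}+y^0_{k-1}$ with $B^0_0=-\epsilon$. Then
$$\gamma B_k^0=\frac\ell2-k+\frac1\gamma-\beta^k\Big(\frac\ell2+\frac1\gamma+\mu_\ell\Big),\qquad 0\le k\le\ell .$$
This is concave in $k$ and gives $B^0_\ell=\epsilon$. Hence $B^0_{k+\ell}=-B^0_k$ for all $k$.

The inequality $\tanh(\ell\lambda/2)\le\ell\tanh(\lambda/2)$ gives $(1+\beta)\epsilon\le\ell/2$, so $B^0_1=\ell/2-\beta\epsilon\ge\epsilon$. By concavity, $B^0_k\ge\epsilon$ for $1\le k\le\ell$.

With $\mu=y_0-\ell/2$, set
$$y_k=y^0_k+\mu,\qquad B_k=B^0_k+(1-\beta^k)\mu/\gamma+\beta^k\epsilon .$$
These satisfy the first equation of (2), with $B_0=0$. For $k\ge1$ we have $|B_k-B_k^0|<\epsilon$, so $B_k$ has the sign of $B^0_k$. The second equation therefore holds too. ∎

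### A.3 The return map

This construction is used in the proofs of all four theorems. Put
$$h=\frac{1+\beta}{2\gamma}=\frac12\coth\frac\lambda2,\qquad \kappa=h-\frac1\lambda\in\Big(0,\frac\lambda{12}\Big).$$
For any constant $K$, the function
$$b(t)=\big(t+h-Ke^{\lambda t}\big)/\gamma\tag{4}$$
satisfies $b(t)=\beta b(t+1)+t+\frac12$. So during a descent, $B_k=b(y_{k-1}-\frac12)$ for some $K$. Since $b(t)\to-\infty$ as $t\to-\infty$, every descent ends. By symmetry, so does every ascent.

Let $k_0<k_1<\cdots$ be the turning times, beginning at a maximum, and write $y_{k_j}=(-1)^jA_j$. For a start from rest with $y_0>0$, take $k_0=0$. We have $(-1)^jB_{k_j}\le0\le(-1)^jB_{k_j+1}$, which forces $A_j\ge0$. Swing $j$ lasts $\ell_j=A_j+A_{j+1}$ steps, and some $b_j$ of the form (4) satisfies
$$b_j(A_j+\tfrac12-i)=(-1)^jB_{k_j+i},\qquad 0\le i\le\ell_j+1.\tag{5}$$

Because $b_j(A_j+\frac12)\le0$, its constant $K$ is positive. Thus $b_j$ is strictly concave, and $\{b_j\ge0\}$ is a compact interval $[-r_j,s_j]$ with $r_j<h$. The sign changes in (5) give
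$$u_j:=s_j-A_j\in[-\tfrac12,\tfrac12],\qquad |A_{j+1}-r_j|\le\tfrac12.\tag{6}$$
In particular, $|y_k|\le h+\frac12=1/\gamma$ for $k\ge k_1$. A start from rest with $y_0>0$ has $u_0=\frac12$.

Define $\varphi:[0,\infty)\to[0,1)$ by $(1-\varphi(w))e^{\varphi(w)}=(1+w)e^{-w}$. It is analytic at $0$, because $\mathrm{sgn}(w)\sqrt{w-\ln(1+w)}$ is analytic there with nonzero derivative. The function $\psi(w)=w-\varphi(w)$ is positive for $w>0$, tends to infinity, and equals $\frac23w^2+O(w^3)$ near zero.

Eliminating $K$ from $b_j(s_j)=b_j(-r_j)=0$ gives $\lambda(r_j-\kappa)=\varphi(\lambda(s_j+\kappa))$, with $s_j\ge-\kappa$. Equivalently,
$$r_j=s_j-\eta_j,\qquad \eta_j:=\eta(s_j),\qquad \eta(s):=\lambda^{-1}\psi(\lambda(s+\kappa))-2\kappa .$$
For small $\gamma$ and $-\kappa\le s\le3\gamma^{-1/2}$, Taylor expansion gives, with absolute constants,
$$\eta(s)=\tfrac23\gamma s^2+O(\gamma+\gamma^2|s|^3),\qquad \eta'(s)=\tfrac43\gamma s+O(\gamma),\qquad \eta''(s)=O(\gamma).\tag{7}$$
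By (6),
$$|s_{j+1}-s_j+\eta_j|\le1.\tag{8}$$

**Lemma 1.** *Let $\gamma$ be sufficiently small. All constants below are absolute.*

*(a) Eventually $s_j\le\sqrt{3/(2\gamma)}+C\le2\gamma^{-1/2}$. If $s_0\le\sqrt{3/(2\gamma)}$, this holds for all $j$.*

*(b) If $C\le s_j\le2\gamma^{-1/2}$, there is $e_{j+1}=(\frac14-u_{j+1}^2)/s_j+O(s_j^{-2})$ such that*
$$s_{j+1}-s_j=2u_{j+1}-\eta_j-e_{j+1},\tag{9}$$
$$u_j+u_{j+1}\equiv-2(-1)^j\theta+\eta_j+e_{j+1}\pmod 1.\tag{10}$$
*If $s_{j+1}$ is also in this range, then*
$$u_{j+2}-u_j\equiv4(-1)^j\theta+\delta_j\pmod1,\qquad \delta_j:=\eta_{j+1}-\eta_j+e_{j+2}-e_{j+1}.\tag{11}$$

*Proof.* (a) By (7), $\eta(s)\ge1+\sqrt\gamma$ for $\sqrt{3/(2\gamma)}+C'\le s\le3\gamma^{-1/2}$. This extends to larger $s$, since $\inf_{w\ge w_1}\psi(w)=\psi(w_1)$ for small $w_1$. By (8), $s_j$ drops by at least $\sqrt\gamma$ whenever it exceeds $\sqrt{3/(2\gamma)}+C'$. It never rises by more than $2$, which proves (a).

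(b) Put $A=A_{j+1}=s_j+O(1)$. On $[-\frac12,\frac12]$ define $P(t)=b_j(-A+t)$ and $Q(t)=-b_{j+1}(A+t)$. By (5), they agree at $t=\pm\frac12$. Also $P(A-r_j)=0$ and $Q(u_{j+1})=0$.

At a zero $t_0$ of (4) we have $Ke^{\lambda t_0}=h+t_0$. Differentiating (4) therefore gives
$$P'=A+O(1),\qquad P''=-1+O(\gamma A),\qquad Q''=1+O(\gamma A).$$
Hence $P(t)-Q(t)=(\frac14-t^2)(1+O(\gamma A))$.

Set $e_{j+1}=u_{j+1}-(A-r_j)$. Evaluating at $t=u_{j+1}$ gives
$$(A+O(1))\,e_{j+1}=(\tfrac14-u_{j+1}^2)(1+O(\gamma A)).$$
This is the claimed estimate, because $\gamma=O(A^{-2})$. Equations (9) and (10) restate the definition of $e_{j+1}$, using $A_j\equiv(-1)^j\theta$. Subtracting consecutive instances of (10) gives (11). ∎

### A.4 Proof of Theorem 1 and Corollary 1

**Statement.** The offsets that admit an aperiodic trajectory form a set of dimension zero, which contains the numbers (3).

*Proof of (i).* Write $y_k=\theta+d_k$, with $\theta\in[0,1)$ and $d_k\in\mathbb Z$. By A.3, eventually $|d_k|,|B_k|\le Z:=2/\gamma^2$. Call a word $(d_0,\dots,d_{N-1})$ *admissible* if it comes from a trajectory segment obeying these bounds, for some $\theta\in[0,1)$.

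We first count admissible words. Fix $M$. For $1\le i\le M$,
$$B_i=\Big[\beta^iB_0+\frac{1-\beta^i}\gamma\,\theta\Big]+\sum_{l<i}\beta^{i-1-l}d_l.\tag{12}$$
For each $i$, the last sum takes finitely many values. Choose $\delta>0$ smaller than every gap between distinct values, for all $i\le M$.

Call a rectangle in $(\theta,B_0)$ with sides $\gamma\delta$ and $\delta$ a *box*. On a box, the bracket in (12) varies by at most $\delta$. So for each $i$, at most one of the possible lines $B_i=0$ meets the box.

Given $d_0$, the next $M$ signs are therefore determined by the position of $(\theta,B_0)$ relative to at most $M$ lines. There are at most $3M^2$ possibilities, and for each of them $(\theta,B_M)$ again lies in a box. Hence there are at most $C_M(3M^2)^{N/M}$ admissible words of length $N\in M\mathbb N$.

Suppose now that $|B_k|\ge\epsilon>0$ for all large $k$. By boundedness, there are large $k<l$ with $y_k=y_l$ and $|B_k-B_l|<\epsilon$. Inductively, $B_{k+i}-B_{l+i}=\beta^i(B_k-B_l)$, the two buffers have the same sign, and $y_{k+i}=y_{l+i}$. So the trajectory is eventually periodic.

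An aperiodic trajectory therefore has $|B_k|\le\beta^N$ at arbitrarily late times, for every $N$. Apply (12) to the preceding $N$ steps. It places $\theta$ within $O(\beta^N)$ of a number determined by an admissible word. The exceptional offsets thus have dimension at most $\ln(3M^2)/(M\lambda)$. Let $M\to\infty$.

*Proof of (ii).* The right side of (3) is strictly increasing in $\nu$. It tends to $\beta\gamma/(1+\beta^2)$ as $\nu\downarrow\frac12$, and to $\beta/(1+\beta)$ as $\nu\uparrow1$. Put $\theta_1=(1-\beta^2)/(1+\beta+\beta^2)$. The first limit is always below $\theta_1$, and so is the second when $\beta\le\frac12$. We may therefore assume $0<y_0<\theta_1$ and $c:=(1+\beta)y_0\in(0,\beta)$.

Let $I=[c-\beta,c+\beta)$ and $v_j=B_{2j+1}$. Both initial values, $v_0=y_0$ and $v_0=y_0/\gamma$, lie in $I$, because $y_0<\theta_1<\gamma$.

Suppose $y_{2j}=y_0$ and $v_j\in I$. Then $B_{2j+2}=\beta v_j+y_0-\mathrm{sgn}\,v_j$ has sign $-\mathrm{sgn}\,v_j$; for $v_j\ge0$ this uses $y_0<\theta_1$. Thus $y_{2j+2}=y_0$ and
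$$v_{j+1}=\beta^2v_j+c-\beta\,\mathrm{sgn}\,v_j\in I .$$
This is a contracted rotation, and we compute its frequency by the standard conjugacy (see [8]).

Define $F(v)=\beta^2v+c+\beta$ on $I$, and extend it by $F(v+2\beta)=F(v)+2\beta$. Then $F$ is increasing and $F^j(v_0)=v_j+2\beta N_j$, where $N_j=\#\{i<j:v_i\ge0\}$. Let
$$W(t)=\frac{c+\beta}{1-\beta^2}+2\beta(1-\beta^2)\sum_{i\ge1}\beta^{2i-2}\lfloor t-i\nu\rfloor .$$
This function is strictly increasing. It satisfies $W(t+1)=W(t)+2\beta$, and $W(t+\nu)=\beta^2W(t)+c+\beta$ for $t\in[0,1)$.

Formula (3) says exactly that $W(1-\nu)=0$. Hence $W(1)=c+\beta$ and $W(0)=c-\beta$, and so $F(W(t))=W(t+\nu)$ for all $t$. From $W(0)\le v_0<W(1)$ we get $W(j\nu)\le F^j(v_0)\le W(j\nu+1)$. Therefore $N_j=j\nu+O(1)$.

Corollary 1 follows from Proposition 1, since the singular values of a matrix with a Lebesgue density have a joint density. ∎

### A.5 Proof of Theorem 2

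**Statement.** The largest radius is $\sqrt{3/(2\gamma)}+O(1)$, and the largest bias is $\sqrt{\gamma/18}+O(\gamma)$.

*Proof.* For $\ell=O(\gamma^{-1/2})$, expanding $\mu_\ell=\gamma^{-1}\tanh(\ell\lambda/2)-\ell/2$ gives
$$\mu_\ell=\frac{\ell\gamma}4\Big(1-\frac{\ell^2\gamma}6\Big)+O(\gamma^{3/2}).$$
This is positive at $\ell=\lfloor\sqrt{6/\gamma}\rfloor-1$, and equals $\sqrt{\gamma/18}+O(\gamma)$ at $\ell=\lfloor\sqrt{2/\gamma}\rfloor$. Proposition 2 gives both lower bounds. Lemma 1(a) gives the upper bound on $R$.

For the bias, (2) gives
$$\sum_{k<T}y_k=\gamma\sum_{k=1}^TB_k+\beta(B_T-B_0).\tag{13}$$
Consider late swings, for which $s_j\le2\gamma^{-1/2}$ and $\ell_j=2s_j+O(1)$. The buffers of swing $j$ sum to $(-1)^jM_j$, where $M_j=\sum_{i=1}^{\ell_j}b_j(A_j+\frac12-i)$.

Let $M(s)$ be the integral of (4) between its zeros, when the larger zero is $s$. On the swing, $b_j''=O(1)$ and $b_j'=O(\ell_j)$. The midpoint rule and (6) therefore give $M_j=M(s_j)+O(\ell_j)$. Differentiating under the integral, with $K=(s+h)e^{-\lambda s}$ and $r=s-\eta(s)$, gives
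$$0\le M'(s)=\frac{(s+\kappa)\big(1-e^{-\lambda(s+r)}\big)}\gamma=2s^2+O(|s|+1).$$
By (7) and (8),
$$M_{j+1}-M_j\le2s_j^2\big(1-\tfrac23\gamma s_j^2\big)_++O(\ell_j).$$

Now $2s_j^2=\frac12|s_j|(\ell_j+\ell_{j+1})+O(\ell_j)$, and $\max_{s\ge0}\frac s2(1-\frac23\gamma s^2)=(18\gamma)^{-1/2}$. Hence
$$M_{j+1}-M_j\le(\ell_j+\ell_{j+1})\big((18\gamma)^{-1/2}+O(1)\big).$$
Summing over odd $j$ bounds the long-run mean of $B_k$ from above, and summing over even $j$ bounds it from below. Equation (13) completes the proof. ∎

### A.6 Proof of Proposition 3

**Statement.** On any smooth loss, the long-run mean of $\|\nabla f(x_k)\|_*$ is at most $L_*\alpha(1+\gamma^{-1/2})$.

*Proof.* Put $G_k=\nabla f(x_k)$, so that $G_{k-1}=(H_k-\beta H_{k-1})/\gamma$. Smoothness gives
$$f(x_k)\le f(x_{k-1})-\frac\alpha\gamma\big(\|H_k\|_*-\beta\|H_{k-1}\|_*\big)+\frac{L_*\alpha^2}2 .$$
Summing shows that the long-run mean of $\|H_k\|_*$ is at most $L_*\alpha/2$.

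For $N=2l+1$,
$$\sum_{|i-k|\le l}G_i=\sum_{|i-k|\le l}H_{i+1}+\frac\beta\gamma(H_{k+l+1}-H_{k-l}).$$
The average of these $N$ gradients is within $L_*\alpha N/4$ of $G_k$ in nuclear norm. So the long-run mean of $\|G_k\|_*$ is at most $L_*\alpha\big(\frac12+\frac1{\gamma N}+\frac N4\big)$. Choose an odd $N\in[2\gamma^{-1/2},2\gamma^{-1/2}+2]$.

For the quadratic, $L_*=mL$. Put every singular value on a cycle of Proposition 2 with $\ell\sim\sqrt{6/\gamma}$. The mean of $|y_k|$ is then asymptotic to $\ell/4\sim\sqrt{3/(8\gamma)}$. ∎

### A.7 Proof of Theorem 3

**Statement.** Every trajectory satisfies $\gamma R^3\le C\,D_{\lceil R\rceil}(4\theta)$.

*Proof.* Since $D_N\ge1$, we may assume that $R$ exceeds a large absolute constant. Then $\gamma\le1/R$ is small. Let $S=\limsup s_j$, so that $|S-R|\le\frac12$ and $\gamma S^2\le4$. Put $N=\lfloor cS\rfloor$, where $c\le1/20$ is fixed at the end. Until then, no constant depends on $c$.

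Choose a late index $J$ with $s_J\ge S-1$ and $s_j\le S+1$ for all $j\ge J-2N$. By (7) and (8), $|s_{j+1}-s_j|\le4$. So on the window $[J-2N,J]$ we have $s_j\ge S/2$ and $\gamma S^2/10\le\eta_j\le\gamma S^2$.

Call a sequence $j,j+2,j+4,\dots$ inside $(J-2N,J]$ a *run*. Let $D\ge1$ be the supremum, over runs and arcs $I$, of
$$\big|\#\{j\in\text{run}:u_j\in I\}-|\text{run}|\,|I|\big| .$$
Koksma's inequality [14, Chapter 2] bounds the difference between a sum over $l$ points and $l$ times the integral by the total variation times this discrepancy. At most $D$ terms of a run equal $\pm\frac12$. So over every run,
$$\sum u_j=O(D),\qquad \sum\big(u_j^2-\tfrac1{12}\big)=O(D).\tag{14}$$

Summing (9) over the window gives $-2\le O(D)-N\gamma S^2/5$. Hence
$$N\gamma S^2=O(D).\tag{15}$$
By (9), (14) and (15), the sum of $s_j-s_{j-1}$ over any run is $O(D)$. In particular, $s_j=S+O(D)$ throughout the window.

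Using (7) and Lemma 1(b), we obtain
$$\delta_j=\eta'(S)(s_{j+1}-s_j)+\frac{u_{j+1}^2-u_{j+2}^2}S+O\Big(\frac D{S^2}\Big),\qquad \eta'(S)=O\Big(\frac1S\Big).$$
The errors $\delta_j$ accumulated along any run therefore total $O(D/S)$. By (11), the phases $u_j$ of a run stay within $O(D/S)$ of an orbit of the rotation by $\pm4\theta$.

Enlarging or shrinking each arc by this distance gives
$$D\le D_N(4\theta)+O(ND/S)\le D_N(4\theta)+CcD .$$
Fix $c$ with $Cc\le\frac12$. Then $D\le2D_N(4\theta)$, and (15) proves the claim. ∎

### A.8 Proof of Theorem 4

**Statement.** The limit of $\gamma R_\beta(\theta)^2$ is $3/(2q)$ for even $p$, $\sqrt3/(4q)$ for odd $p$, and $0$ for irrational $\theta$.

*Proof.* We prove the upper bounds for all trajectories and the lower bounds for trajectories from rest.

Let $\theta$ be irrational. If $\gamma R^2$ stayed above a positive constant along a sequence $\beta\to1$, then $R\to\infty$. Theorem 3 would then give $\gamma R^2\le CD_{\lceil R\rceil}(4\theta)/R\to0$, a contradiction.

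From now on $4\theta=p/q$. Put $a=\sqrt{3/(2q\gamma)}$. We must show that $R_\beta(\theta)/a$ tends to $1$ for even $p$, and to $\rho_*:=12^{-1/4}$ for odd $p$.

**Step 1: averaging over the resonance.** For even $j$, define the *state*
$$\rho=s_j/a,\qquad X=qu_j+\tfrac{q-1}2,\qquad Y=qu_{j+1}+\tfrac{q-1}2,$$
and write $z=\rho^2$. We regard $X$ and $Y$ as points of $\mathbb R/\mathbb Z$, represented in $[-\frac12,\frac12]$. A state is *regular* if neither equals $\frac12$ modulo one.

We use only indices covered by Lemma 1(a). Error terms refer to $\beta\to1$ and are uniform while $\rho$ is bounded away from zero. By (7), we have $q\eta_j=z+o(1)$, $qa\eta'(s_j)=2\rho+o(1)$ and $\delta_j=O(1/a)$. By (10),
$$X+Y\equiv z+p/2+o(1)\pmod1.\tag{16}$$

Consider a *block* of $2q$ swings. By (11), its $q$ even-indexed phases $u_j$ are, modulo one and up to $O(1/a)$, the numbers
$$(X+i)/q,\qquad i=-\tfrac{q-1}2,\dots,\tfrac{q-1}2 .$$
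Three facts follow, together with their analogues for the odd-indexed phases and $Y$:

- Their sum is at most $\frac12+o(1)$.
- Their sum is $X+o(1)$ if $X$ is bounded away from $\frac12$ modulo one.
- Their squares sum to $X^2/q+o(1)$, plus a constant depending only on $q$.

Summing (9) and (11) now gives the increments of the state over a block:
$$a\,\Delta\rho=g+o(1),\qquad g:=2(X+Y-z),\tag{17}$$
$$a\,\Delta X=2\rho(2Y-z)+\frac{Y^2-X^2}\rho+o(1).\tag{18}$$
The formula for $\Delta Y$ is (18) with $X$ and $Y$ exchanged. Equation (17) holds uniformly on compact sets of regular states. Equation (18) requires only that $Y$ stay away from $\frac12$.

At every state, $a\,\Delta\rho\le2-2z+o(1)$. Hence $R\le(1+o(1))a$ for every trajectory.

Now take a sequence of trajectories with $\beta\to1$, and even origins $j_0$ at which $\rho$ has a positive limit. Interpolate the states in the slow time $\tau=(j-j_0)/(2qa)$. These curves are uniformly Lipschitz while $\rho$ is bounded below. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly for as long as the limiting $\rho$ is positive. We call the result a *limit curve*.

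A limit curve satisfies (16) exactly, and it satisfies the differential versions of (17) and (18) wherever those apply. At regular times, $g\in p+2\mathbb Z$ is locally constant, and
$$\dot\rho=g,\qquad \frac{d}{d\tau}\big[\rho(X-Y)\big]=-6\rho\cdot\rho(X-Y).\tag{19}$$

**Step 2: even $p$.** Only the lower bound remains. Fix $\rho_0\in(0,1)$, and start from rest at $y_0\in\theta+\mathbb Z$ with $y_0/a\to\rho_0$.

Every resulting limit curve starts at $X=\frac12$, $Y=z-\frac12$. There (18) gives $\rho\dot X=3z(z-1)<0$, so the curve enters the regular region with $g=0$. By (19), it stays there with $\rho=\rho_0$, and $X-Y\to0$.

Put $\epsilon=(1-\rho_0^2)/2$. For $\beta$ near one, the trajectory therefore reaches a state with
$$\rho=\rho_0+o(1),\qquad X+Y=z+o(1),\qquad |X-Y|\le\epsilon .$$
Such states are uniformly regular. We check that the three conditions persist from block to block.

The difference $A_{j+2q}-A_j$ is an integer, and it equals $g+o(1)=o(1)$. So it is exactly zero, and $\rho$ stays within $1/a$ of its entry value. The second condition persists by (16), since the state moves by $o(1)$ per block. The third persists because (18) gives $a\,\Delta(X-Y)=-6\rho(X-Y)+o(1)$.

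Thus $R/a\to\rho_0$. Letting $\rho_0\uparrow1$ settles the even case.

**Step 3: limit curves for odd $p$.** Define
$$\xi=\rho\big(1-2\max\{|X|,|Y|\}\big),\qquad \Pi(\rho)=\tfrac65\rho^5-\tfrac12\rho,\qquad \Phi=\xi+\Pi(\rho).$$
The function $\xi$ is locally Lipschitz and nonnegative, and it is positive exactly at regular states. The function $\Pi$ decreases up to $\rho_*$ and increases afterwards. We establish four properties.

*(A) While $\frac12<z\le1$, $\rho$ is strictly decreasing.*

At regular times, $g$ is odd and $g<2-2z<1$, so $g\le-1$. At other times, (16) gives, up to symmetry, $X=\frac12$ and $Y=z-1$. Then $\rho\dot X=3z^2-6z+\frac34\ne0$, so such times are isolated.

*(B) While $z\le\frac12$, $\dot\Phi=-6\rho\,\xi$ almost everywhere.*

At regular times, $g=\pm1$ and $|X+Y|=\frac12+gz$. Hence $\xi=\frac12\rho-g\rho^3-\rho|X-Y|$. By (19),
$$\dot\xi=g\big(\tfrac12-6\rho^4\big)-6\rho\,\xi=-\Pi'(\rho)\dot\rho-6\rho\,\xi .$$
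At a nonregular time with $z<\frac12$, we have, up to symmetry,
$$X=\tfrac12,\qquad Y=z,\qquad \rho\dot X=3z^2-\tfrac14.\tag{20}$$
Such a time is isolated unless $\rho=\rho_*$. So, apart from countably many times, $\xi=0$ implies $\rho\in\{\rho_*,2^{-1/2}\}$. A Lipschitz function has zero derivative almost everywhere on each level set. Therefore $\dot\xi=\dot\rho=0$ almost everywhere on $\{\xi=0\}$, which proves (B).

*(C) No limit curve rests at $z=X=Y=\frac12$ on a time interval.*

Suppose one does, and consider the corresponding range of swings, whose length is of order $a$. The indices with $|u_j|=\frac12-o(1)$ form one even and one odd residue class modulo $2q$. List them as $j_1<j_2<\cdots$, so that $j_{l+2}=j_l+2q$. Write
$$u_{j_l}=\epsilon_l-\tfrac12\sigma_l,\qquad \sigma_l=\pm1,\qquad \sigma_l\epsilon_l\ge0,\qquad \epsilon_l=o(1).$$
The $q$ phases of the opposite parity between $j_l$ and $j_{l+2}$ sum to $-\frac12\sigma_{l+1}+o(1)$. The computation behind (18) therefore gives
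$$qa(\epsilon_{l+2}-\epsilon_l)=-\sqrt2\,\big(\sigma_{l+1}+\tfrac12\big)+o(1).$$

If $\sigma_{l+1}=-\sigma_l$, this forces $\sigma_{l+2}=\sigma_l$. So the signs are constant up to some index and alternate afterwards. One of these two stretches has length of order $a$. Along it, $\epsilon_{2l}$ is monotone with increments of size at least $1/(2qa)$. This contradicts $\epsilon_l=o(1)$.

*(D) If $z\le\frac12$ throughout and $\Phi(0)\le\Pi(2^{-1/2})$, then the curve exists for all $\tau\ge0$ and $\Phi\to\Pi(\rho_*)$.*

By (B), $-\rho/2\le\Phi\le\Pi(2^{-1/2})<0$, so $\rho$ is bounded away from zero. Also $\int\xi\,d\tau<\infty$, so the Lipschitz function $\xi$ tends to zero. Thus $\Pi(\rho)$ converges. The level sets of $\Pi$ are finite, so $\rho$ converges to some $\rho_\infty$.

If $\rho_\infty=2^{-1/2}$, then $\Phi$ is constant and $\xi\equiv0$. The curve then rests at the state excluded by (C).

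Otherwise, up to symmetry, $(X,Y)\to(\frac12,\rho_\infty^2)$. By (18), $\rho\dot X\to3\rho_\infty^4-\frac14$. This limit must vanish because $X$ converges, and so $\rho_\infty=\rho_*$.

**Step 4: trajectories for odd $p$.** Let $\mathcal K_\epsilon=\{\Phi\le\Pi(\rho_*)+\epsilon\}$. As $\epsilon\to0$, the values of $\rho$ on this set shrink to $\rho_*$. Fix $\epsilon$ small enough that $\rho$ is bounded away from zero and $z<\frac12$ on $\mathcal K_{2\epsilon}$.

We claim that, for $\beta$ near one, a trajectory that visits $\mathcal K_\epsilon$ never afterwards leaves $\mathcal K_{2\epsilon}$. If not, take escaping trajectories with $\beta\to1$, and place the origin at the last visit to $\mathcal K_\epsilon$ before the exit. The limit curve starts at level $\Pi(\rho_*)+\epsilon$. It either reaches level $\Pi(\rho_*)+2\epsilon$ in finite time or stays between the two levels forever. The first case contradicts (B), and the second contradicts (D).

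A start from rest has $\xi=0$. If $y_0/a\to\rho_*$, it lies in $\mathcal K_\epsilon$ for $\beta$ near one. The claim then gives $R/a\to\rho_*$, which is the lower bound.

For the upper bound, suppose that $R/a\to\zeta>\rho_*$ along some sequence of trajectories. Step 1 gives $\zeta\le1$. Place the origins at very late indices where $s_j$ is within $O(1)$ of its limit superior. This gives a limit curve, defined on both sides of $\tau=0$, with $\rho(\tau)\le\rho(0)=\zeta$.

By (A), $\zeta\le2^{-1/2}$. Time zero is not regular, because $\dot\rho=g$ would be odd and hence nonzero. So $\Phi(0)=\Pi(\zeta)\le\Pi(2^{-1/2})$.

By (D), the trajectories enter $\mathcal K_\epsilon$, and by the claim they remain in $\mathcal K_{2\epsilon}$. For small $\epsilon$ this contradicts $R/a\to\zeta$. Hence $R_\beta(\theta)/a\to\rho_*$, and $\gamma a^2\rho_*^2=\sqrt3/(4q)$. ∎

### A.9 Proof of Corollary 2

**Statement.** The scalar bounds give the stated bounds on the matrix loss.

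*Proof.* By Proposition 1, $f(x_k)=\frac{L\alpha^2}2\sum_i(y_k^{(i)})^2$, and the same identity holds for the averages. Theorem 2 gives the first two upper bounds. Choosing all singular values equal gives the matching lower bounds.

For almost every $x_0$, each number $4\sigma_i/\alpha$ has $D_N=O(\log^3N)$. Theorem 3 and $R\le1/\gamma$ then give $R=O(\gamma^{-1/3}\log(1/\gamma))$ for every singular value. ∎
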